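# Storage Complexity of Approximate Multiparametric Mixed-integer Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate explicit solution of a multiparametric mixed-integer convex program stores optimal decision vectors and interpolates between those that share a binary vector. We ask how many must be stored once all redundancy is removed. For $p$ parameters, $K$ feasible binary vectors and condition number $\psi$, we prove that $\mathcal O(K^{p/(p+1)}\psi^{p/2})$ always suffice, so storage is sublinear in $K$. The small-tolerance limit of a fixed problem suggests a factor of only $\sqrt K$. This fails for every $p\ge2$: we construct second-order cone programs that require $K^{(p+1)/(p+3)-o(1)}\psi^{p/2}$ stored solutions, and as many bits in any representation. For two parameters and a tight convex relaxation, the exponent $3/5$ is exact. The matching bound rests on an incidence theorem developed for Heilbronn's triangle problem.

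## I. Introduction

Explicit hybrid model predictive control (MPC) replaces the on-line solution of a mixed-integer convex program (MICP) by a look-up in precomputed data. Its price is memory. Since the number $K$ of switching sequences typically grows exponentially with the horizon, the dependence of memory on $K$ matters. In this paper we show that the dependence is sublinear, although larger than a volume count predicts.

Bemporad and Filippi [2] approximate a multiparametric convex program by interpolating optimizers over simplices. Malyuta and Açıkmeşe [1] extend this to MICPs and bound the depth of their partition by a condition number $\psi$, built from a cost overlap and a cost variability. Their largest trees occupy gigabytes, and they remark that the stored vertices and decision vectors contain redundancy. They do not ask how much must remain.

One source of redundancy is the partition itself, since regions may overlap if costs are compared on-line [3], [4]. Suboptimal switching sequences can also be pruned [5]. We know of only two general size bounds for such representations. Approximating each convex cost separately by the theorems of Dudley and Bronshteyn–Ivanov [6], [7] gives $\mathcal O(K\psi^{p/2})$, and a grid gives $\mathcal O(\psi^p)$. Related results on max-plus approximation [8] and on sampling [9] concern a single semiconvex or convex function.

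Let $\alpha_p$ be the infimum of the $\alpha$ for which $\mathcal O(K^\alpha\psi^{p/2})$ stored solutions always suffice, at three times the tolerance that defines $\psi$. Our main contribution (Theorems 2 and 4) is

$$\frac{p+1}{p+3}\le\alpha_p\le\frac p{p+1}.$$

The upper bound improves polynomially on both earlier bounds for $1\ll K\ll\psi^{(p+1)/2}$. The lower bound exceeds $1/2$ for $p\ge2$. The two determine $\alpha_1=1/2$, and determine $1-\alpha_p$ within a factor of two for every $p$. Our second contribution (Theorem 3) closes the gap for $p=2$ when the optimal cost is close to a convex function. We do not determine $\alpha_p$ exactly for $p\ge2$.

The upper bounds use the primal–polar count of Macbeath regions of Arya, Arya, da Fonseca and Mount [10], the classical method of touching by paraboloids [11], and the incidence theorem of Cohen, Pohoata and Zakharov [12]. The lower bound adapts Pohoata's trace construction [14], which builds on [13]. There each line has one private point. We need a whole net of private points on each hyperplane, and obtain it by the cut-and-project method [15].

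Section II defines the storage problem. Section III constructs the explicit solution and Section IV bounds its size. Section V gives the worst-case example. Section VI lists what remains open.

*Notation*: $\mathbb B$ is the Euclidean unit ball, and $\operatorname{co}\mathcal S$ and $\mathcal S^\circ$ are the convex hull and polar of $\mathcal S$. Positive constants $c,C$ may change between occurrences and depend only on $p$ unless stated otherwise. Second differences are written $D_u\varphi(y)\triangleq\varphi(y+u)+\varphi(y-u)-2\varphi(y)$. If an affine function $\lambda$ supports a convex function $\varphi$ at $y$, then

$$0\le(\varphi-\lambda)(y+u)\le D_u\varphi(y).\tag{1}$$

## II. Problem Formulation

We consider the problem class of [1]:

$$V^*(\theta)=\min_{x,\delta}\ f(\theta,x,\delta)\quad\text{s.t.}\quad g(\theta,x,\delta)=0,\ \ h(\theta,x,\delta)\in\mathcal K.\tag{P$_\theta$}$$

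Here $\delta\in\{0,1\}^m$ is the *commutation* and $\mathcal K$ is a convex cone. In $(\theta,x)$, the function $f$ is convex and $g,h$ are affine. Fixing $\delta$ gives a convex optimal cost $V_\delta^*$, equal to $+\infty$ where $\delta$ is infeasible. We assume that minima are attained and that (P$_\theta$) is feasible on $\Theta=[0,1]^p$. Let $K$ be the number of commutations that are feasible somewhere in $\Theta$.

A commutation is *$\epsilon$-suboptimal* where $V^*_\delta<V^*+\epsilon$. For an absolute tolerance $\epsilon$, the following expresses that the condition number of [1] is at most $\psi\ge1$.

**Assumption 1.**
(a) *Overlap.* For each $\theta\in\Theta$, some commutation is $\epsilon$-suboptimal throughout $(\theta+\psi^{-1}\mathbb B)\cap\Theta$.
(b) *Variability.* If $\delta$ is feasible at $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le\psi^{-1}$, then $|V_\delta^*(\theta)-V_\delta^*(\theta')|\le\epsilon$.

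**Definition 1.** A *library* is a finite set of entries $(\theta_j,\delta_j,x_j)$, where $\theta_j\in\Theta$ and $x_j$ is optimal at $\theta_j$ for the commutation $\delta_j$. Its cost is

$$\bar V(\theta)\triangleq\min\Big\{\sum_j\alpha_jV^*_{\delta_j}(\theta_j):\ \sum_j\alpha_j\theta_j=\theta\Big\},\tag{2}$$

where the minimum is over convex weights supported on entries with a common commutation. We denote by $N(e)$ the smallest size of a library with $\bar V<V^*+e$ on $\Theta$.

By convexity, $\sum_j\alpha_jx_j$ is feasible and costs at most $\bar V(\theta)$ [1, Theorem 2]. The output of [1, Algorithm 1] is a library. Thus $N$ measures what is left under the best possible placement, sharing and deletion of vertices.

## III. Explicit Solution of (P$_\theta$)

### A. Surrogate Costs

Suppose that Assumption 1 holds. We first replace the costs by finite Lipschitz functions. Put

$$r\triangleq(3\sqrt p\,\psi)^{-1},\qquad L\triangleq7\epsilon/r,\qquad\eta\triangleq\epsilon/(6L)=(126\sqrt p\,\psi)^{-1}.$$

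Cutting each side of $\Theta$ at $r$ and $1-r$ gives $3^p$ boxes, which we treat separately. Fix one box $\mathcal P$. Let $\mathcal B_\delta$ be the convex hull of the points of $\mathcal P$ at which $\delta$ satisfies Assumption 1(a), and discard $\delta$ if there are none. For $\theta\in\mathbb R^p$, define

$$S_\delta(\theta)\triangleq\inf_{y\in\mathcal B_\delta}\{V_\delta^*(y)+L\|\theta-y\|\}+L\operatorname{dist}(\theta,\mathcal B_\delta).$$

**Lemma 1.** Both terms of $S_\delta$ are finite, convex and $L$-Lipschitz. For $\theta\in\mathcal P$:

(i) $\min_\delta S_\delta(\theta)<V^*(\theta)+\epsilon$;

(ii) $S_\delta(\theta)\ge V^*(\theta)-2\epsilon+L\operatorname{dist}(\theta,\mathcal B_\delta)$;

(iii) if $\operatorname{dist}(\theta,\mathcal B_\delta)<r$, then $\delta$ is feasible at $\theta$ and $V_\delta^*(\theta)\le S_\delta(\theta)+\epsilon$.

*Proof.* Over a step of length at most $\psi^{-1}$, Assumption 1 lets a feasible $V_\delta^*$ change by at most $\epsilon$, and hence $V^*$ by at most $2\epsilon$. Subdividing a segment in $\Theta$ gives

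$$|V_\delta^*(\theta)-V_\delta^*(y)|\le\epsilon+L\|\theta-y\|,\qquad|V^*(\theta)-V^*(y)|\le2\epsilon+L\|\theta-y\|,\tag{3}$$

the first inequality holding when both values are finite. Thus the infimum is finite, and both terms are infimal convolutions of convex functions with $L\|\cdot\|$. Assumption 1(a) gives (i). The inequalities (3) give (ii) and the cost bound in (iii).

For feasibility, choose $y=\sum_k\alpha_ky_k$ with $\|\theta-y\|<r$, where the $y_k$ are among the points that generate $\mathcal B_\delta$. Let $z_k$ agree with $y_k+\theta-y$ in the coordinates where $\mathcal P$ has side $[r,1-r]$, and with $\theta$ in the others. Then $z_k\in\Theta$ and $\|z_k-y_k\|\le\sqrt p\,r<\psi^{-1}$. Hence $\delta$ is feasible at every $z_k$, and so at $\theta=\sum_k\alpha_kz_k$. ∎

Call $\varphi:\mathbb R^p\to\mathbb R$ *admissible* if it is $1$-Lipschitz and $\varphi-\frac13\sqrt{1+\|\cdot\|^2}$ is convex. For $t>0$, the set

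$$\mathcal M^t_\varphi(y)\triangleq\{u:D_u\varphi(y)\le t\}$$

is then an origin-symmetric convex body, a functional version of a Macbeath region. For $y\in\Theta$ we have $c\min\{\|u\|,\|u\|^2\}\le D_u\varphi(y)\le2\|u\|$, so

$$\tfrac t2\mathbb B\subseteq\mathcal M^t_\varphi(y)\subseteq C\max\{\sqrt t,t\}\mathbb B.\tag{4}$$

The functions $\phi_\delta\triangleq S_\delta/(3L)+\frac13\sqrt{1+\|\cdot\|^2}$ are admissible. Let $\phi\triangleq\min_\delta\phi_\delta$. For each $y\in\mathcal P$, fix a minimizing commutation $\delta(y)$ and abbreviate $\phi_y\triangleq\phi_{\delta(y)}$ and $\mathcal M(y)\triangleq\mathcal M^\eta_{\phi_y}(y)$.

### B. Library Computation

By John's theorem there is a parallelotope $\mathcal Q_y$ with $\frac1p\mathcal M(y)\subseteq\mathcal Q_y\subseteq\mathcal M(y)$.

**Definition 2.** The *patch* of $y\in\mathcal P$ consists of entries with commutation $\delta(y)$ at the vertices of $(y+\mathcal Q_y)\cap\mathcal P$. There are at most $\binom{4p}p$ of them. The point $y$ *serves* $\theta\in\mathcal P$ if

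$$\theta\in y+\tfrac1p\mathcal M(y)\qquad\text{and}\qquad\phi_y(\theta)\le\phi(\theta)+\eta.$$

**Theorem 1.** The commutation $\delta(y)$ is feasible at every vertex of the patch of $y$. Any library containing this patch satisfies $\bar V<V^*+3\epsilon$ at all points served by $y$.

*Proof.* Let $\delta=\delta(y)$. Lemma 1(i) and (ii) give $L\operatorname{dist}(y,\mathcal B_\delta)<3\epsilon$. For $u\in\mathcal M(y)$, the second differences of $S_\delta$ and of its distance term are at most $3L\eta=\epsilon/2$. Therefore $L\operatorname{dist}(y+u,\mathcal B_\delta)<7\epsilon=Lr$, and Lemma 1(iii) applies at each vertex $\theta_j$.

A served point is a convex combination $\theta=\sum_j\alpha_j\theta_j$. By (1), Definition 2 and Lemma 1(i),

$$\sum_j\alpha_jS_\delta(\theta_j)\le S_\delta(\theta)+\epsilon/2\le\min_{\delta'}S_{\delta'}(\theta)+\epsilon<V^*(\theta)+2\epsilon.\tag{5}$$

Passing from $S_\delta$ to $V^*_\delta$ adds at most $\epsilon$. ∎

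**Definition 3.** Let $c_0\triangleq1/(272p)$. A *$(\varphi,t)$-net* of $\mathcal Y\subseteq\Theta$ is a maximal family of points $y_a\in\mathcal Y$ for which the sets $y_a+c_0\mathcal M^t_\varphi(y_a)$ are disjoint. It is finite by (4).

Algorithm 1 handles points near kinks one commutation at a time. It handles all other points together, regardless of their commutation, and this is the source of the saving.

> **Algorithm 1.** Library for the box $\mathcal P$.
> 1. Set $t\leftarrow\eta/(3p^2)$ and $A\leftarrow2K^{2/(p+1)}$.
> 2. Call $y\in\mathcal P$ *smooth* if $D_u\phi_y(y)\le t+A\|u\|^2$ for all $u$, and *rough* otherwise.
> 3. For each $\delta$, select a $(\phi_\delta,t)$-net of the rough points with $\delta(y)=\delta$.
> 4. Label each smooth $y$ by $\zeta_y\triangleq\xi_y-4Ay$, where $\xi_y$ is a subgradient of $\phi_y$ at $y$.
> 5. Tile $\mathbb R^p$ by cubes of diameter $\sqrt{At}$. For each cube containing a label, select one smooth point with its label there.
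> 6. Store the patches of all selected points.

## IV. Properties

### A. Volume Estimates

The first lemma is a functional form of the volume-sensitive bound of [10, Theorem 4.2]. We prove the version needed here.

**Lemma 2.** Let $\varphi$ be admissible and write $\mathcal M_y=\mathcal M^t_\varphi(y)$.

(a) If $x\in y+\frac1{16}\mathcal M_y$, then $\frac14\mathcal M_y\subseteq\mathcal M_x\subseteq4\mathcal M_y$.

(b) If $y_1,\dots,y_n$ is a $(\varphi,t)$-net of $\mathcal Y$, then the sets $y_a+\frac1{16p}\mathcal M_{y_a}$ cover $\mathcal Y$, and

$$\sum_a\frac1{\operatorname{vol}\mathcal M_{y_a}}\le Ct^{-p},\qquad n\le Ct^{-p/2}\Big(\operatorname{vol}\bigcup_a(y_a+\mathcal M_{y_a})\Big)^{1/2}.\tag{6}$$

*Proof.* Let $\|\cdot\|_y$ be the norm with unit ball $\mathcal M_y$. Let $\tilde\varphi$ be $\varphi$ minus a supporting affine function at $y$. By (1) and convexity, $0\le\tilde\varphi(y+u)\le t\|u\|_y$ when $\|u\|_y\le1$. If $\|x-y\|_y\le\frac14$ and $\|u\|_y\le\frac14$, it follows that $D_u\varphi(x)\le t$. This is the first inclusion in (a). When $\|x-y\|_y\le\frac1{16}$ it gives $\|x-y\|_x\le\frac14$, and exchanging $x$ and $y$ gives the second.

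For $y\in\mathcal Y$, maximality provides a point $x$ common to $y+c_0\mathcal M_y$ and some $y_a+c_0\mathcal M_{y_a}$. Two applications of (a) give $\|y-y_a\|_{y_a}\le17c_0=1/(16p)$, which proves the covering.

Next consider the $t$-subdifferential

$$\mathcal D\triangleq\{\xi:\varphi(x)\ge\varphi(y)+\xi^{\mathsf T}(x-y)-t\ \ \forall x\}\subseteq\mathbb B.$$

Its support function is $u\mapsto\inf_{s>0}(\varphi(y+su)-\varphi(y)+t)/s$ [16, Section 23]. Replacing $\varphi$ by $\tilde\varphi$ only translates $\mathcal D$. For $\|u\|_y=1$ the quotient is then at least $\tilde\varphi(y+u)$, by convexity if $s\ge1$ and by (1) if $s\le1$. Adding the bounds for $u$ and $-u$ gives $D_u\varphi(y)=t$, so $\mathcal D-\mathcal D\supseteq t\mathcal M_y^\circ$.

The centroid $\bar\xi_y$ of the convex body $\mathcal D$ satisfies $\bar\xi_y-\mathcal D\subseteq p(\mathcal D-\bar\xi_y)$. With $\kappa=1/(2p+2)$, we obtain

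$$\bar\xi_y+2\kappa t\mathcal M_y^\circ\subseteq\mathcal D.$$

We claim that the sets $\mathcal D_a\triangleq\bar\xi_{y_a}+\kappa t\mathcal M_{y_a}^\circ$ have bounded multiplicity. For $\xi\in\mathcal D_a$, let $\chi(x)$ be $\varphi(x)-\xi^{\mathsf T}x$ minus its infimum. The last inclusion gives $\chi(y_a)\le t$ and $\chi(x)\ge\kappa t\|x-y_a\|_{y_a}-t$. Also $\chi(y_a+u)\le2\chi(y_a)+D_u\varphi(y_a)$. Hence

$$y_a+\mathcal M_{y_a}\subseteq\{\chi\le3t\}\subseteq y_a+(4/\kappa)\mathcal M_{y_a}.$$

The middle set depends only on $\xi$. For each $a$ with $\xi\in\mathcal D_a$, the set $y_a+c_0\mathcal M_{y_a}$ fills at least a fraction $(c_0\kappa/4)^p$ of it. These sets are disjoint, which proves the claim.

It follows that $\sum_a\operatorname{vol}\mathcal D_a\le C$. By John's theorem, $\operatorname{vol}\mathcal M_{y_a}\operatorname{vol}\mathcal M_{y_a}^\circ\ge c$, and this gives the first bound in (6). The second follows from disjointness and the Cauchy–Schwarz inequality. ∎

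**Lemma 3.** Let $\varphi$ be convex and $1$-Lipschitz, and let $A,R\ge1$. The points $x\in R\mathbb B$ at which $D_u\varphi(x)>A\|u\|^2$ for some $u$ have total volume at most $CR^{p-1}/A$.

*Proof.* Let $\mathcal G$ be the compact set of maximizers of $\varphi(x)-\frac A2\|x-z\|^2$, as $z$ ranges over $R\mathbb B$. At a maximizer, with $\xi=A(x-z)$,

$$\varphi(x+u)\le\varphi(x)+\xi^{\mathsf T}u+\tfrac A2\|u\|^2\quad\forall u.$$

Thus $D_u\varphi(x)\le A\|u\|^2$ on $\mathcal G$. Moreover $\xi=\nabla\varphi(x)$, so $\mathcal G\subseteq(R+1/A)\mathbb B$.

For $x,x'\in\mathcal G$, compare the tangent plane at $x$ with the upper paraboloid at $x'$, at the point $x'+(\xi-\xi')/A$. This gives

$$\varphi(x')\ge\varphi(x)+\xi^{\mathsf T}(x'-x)+\|\xi-\xi'\|^2/(2A).$$

Adding the symmetric inequality gives $(\xi-\xi')^{\mathsf T}(x-x')\ge\|\xi-\xi'\|^2/A$. Hence $x\mapsto x-\xi/A$ is a $1$-Lipschitz map of $\mathcal G$ onto $R\mathbb B$, and $\operatorname{vol}\mathcal G\ge\operatorname{vol}(R\mathbb B)$. The exceptional points lie in $(R+1/A)\mathbb B\setminus\mathcal G$, whose volume is therefore at most $CR^{p-1}/A$. ∎

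### B. Complexity

**Theorem 2.** Under Assumption 1, $N(3\epsilon)\le CK^{p/(p+1)}\psi^{p/2}$.

*Proof.* By Theorem 1, it suffices to count the points selected by Algorithm 1 and to show that they serve $\mathcal P$.

The nets serve the rough points by Lemma 2(b), since $t\le\eta$ and the commutations agree. To count them, write $y\pm u$ as the midpoint of $2y-x$ and $x\pm2u$. Convexity gives

$$D_u\phi_\delta(y)\le D_{x-y}\phi_\delta(y)+\tfrac12D_{2u}\phi_\delta(x).$$

If $y$ is rough and $\delta(y)=\delta$, then every $x\in y+\mathcal M^t_{\phi_\delta}(y)$ therefore has $D_v\phi_\delta(x)>\frac A2\|v\|^2$ for some $v$. By (4) and Lemma 3, these $x$ occupy volume at most $C/A$. By (6), the nets contain at most $CKA^{-1/2}t^{-p/2}$ points in total.

Now let $y,y'$ be smooth with $\|\zeta_y-\zeta_{y'}\|\le\sqrt{At}$, and put $u=y'-y$. By (1),

$$\phi_y(y')\le\phi(y)+\xi_y^{\mathsf T}u+t+A\|u\|^2,$$

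$$\phi(y)\le\phi_{y'}(y)\le\phi(y')-\xi_{y'}^{\mathsf T}u+t+A\|u\|^2.$$

Add these and substitute $\xi_y-\xi_{y'}=\zeta_y-\zeta_{y'}-4Au$. With $s=\|u\|\sqrt{A/t}$,

$$0\le\phi_y(y')-\phi(y')\le t(2+s-2s^2).$$

Hence $s^2\le2$ and $\phi_y(y')-\phi(y')\le3t\le\eta$. Smoothness also gives $D_{pu}\phi_y(y)\le t+2p^2t\le\eta$. So $y$ serves $y'$.

The labels have norm at most $CA$, so line 5 selects at most $C(A/t)^{p/2}$ points. The total is $C\psi^{p/2}(KA^{-1/2}+A^{p/2})$, and the choice of $A$ gives the result. ∎

The same bound, up to the word length, holds for the number of bits.

**Corollary 1.** Under Assumption 1, a map returning a $4\epsilon$-suboptimal commutation at every $\theta\in\Theta$ can be stored in $CK^{p/(p+1)}\psi^{p/2}(m+\log2\psi)$ bits.

*Proof.* In each box, minimize over convex weights on the entries with commutation $\delta$ to define

$$\tilde S_\delta(\theta)\triangleq\min_\alpha\Big\{\sum_j\alpha_jS_\delta(\theta_j)+2L\Big\|\theta-\sum_j\alpha_j\theta_j\Big\|\Big\}.$$

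Then $\tilde S_\delta\ge S_\delta$, and $\min_\delta\tilde S_\delta<V^*+2\epsilon$ by (5). By (3), the values $S_\delta(\theta_j)$ lie in a common interval of length $C\epsilon\psi$. Rounding these values and the $\theta_j$ to $C\log2\psi$ bits thus determines every $\tilde S_\delta$ within $\epsilon/2$, up to a common constant. A minimizer of the rounded functions has $S_\delta<V^*+3\epsilon$. By Lemma 1(ii) and (iii), it is feasible and $4\epsilon$-suboptimal. ∎

For a fixed problem, the limit of small tolerances gives a much smaller factor.

**Corollary 2.** If every $V_\delta^*$ is finite, $L_0$-Lipschitz and semialgebraic on $\Theta$, then

$$\limsup_{\epsilon\to0}\ (\epsilon/L_0)^{p/2}N(\epsilon)\le C\sqrt K.$$

*Proof.* Extend the costs to convex $L_0$-Lipschitz functions on $\mathbb R^p$. Partition $\Theta$ into semialgebraic sets $\mathcal Y_\delta$ on which $\delta$ is optimal. Take a net of $\mathcal Y_\delta$ for $\varphi=V_\delta^*/(3L_0)+\frac13\sqrt{1+\|\cdot\|^2}$ and $t=\epsilon/(6L_0)$. By (1), the corresponding patches have error at most $\epsilon/2$ on $\mathcal Y_\delta$.

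By (4), the upper limit of the volume in (6) is at most the volume of the closure of $\mathcal Y_\delta$, which equals $\operatorname{vol}\mathcal Y_\delta$. Finally, $\sum_\delta(\operatorname{vol}\mathcal Y_\delta)^{1/2}\le\sqrt K$. ∎

### C. Tight Convex Relaxations

Theorem 2 can be improved when, for example, a convex relaxation of (P$_\theta$) has a gap comparable to the tolerance.

**Assumption 2.** Some convex $W:\Theta\to\mathbb R$ satisfies $W\le V^*\le W+\Lambda\epsilon$.

**Definition 4.** Let $p\ge2$. A number $s\ge p/2$ is an *incidence exponent* if there is a constant $C_s$ with the following property. Whenever $0<\varrho\le1$ and points $y_a\in\mathbb B$ with hyperplanes $\mathcal H_a\ni y_a$ satisfy $\operatorname{dist}(y_b,\mathcal H_a)>\varrho$ for all $a\ne b$, there are at most $C_s\varrho^{-s}$ points.

For $p=2$, every $s>3/2$ is an incidence exponent [12, Theorem 1.1 and Corollary 1.2].

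**Theorem 3.** Let Assumptions 1 and 2 hold and let $s$ be an incidence exponent. Then

$$N(3\epsilon)\le CK^{s/(s+1)}\log^3(2K)\,\psi^{p/2},$$

where $C$ depends on $p,s,\Lambda$. In particular, if $p=2$, then $N(3\epsilon)\le C_{\tau,\Lambda}K^{3/5+\tau}\psi$ for every $\tau>0$.

*Proof.* Fix a box $\mathcal P$ and put $k=K^{1/(s+1)}$. Call $y\in\mathcal P$ *small* if $\operatorname{vol}\mathcal M(y)<\eta^{p/2}/k$, and *large* otherwise. For each $\delta$, take a $(\phi_\delta,\eta)$-net of the small points with $\delta(y)=\delta$. By the first bound in (6), these nets serve all small points with $CK\eta^{-p/2}/k$ centers. It remains to serve the large points with $Ck^s\log^3(2k)\,\eta^{-p/2}$ centers.

*Step 1: removing the costs.* Define the admissible function

$$\phi_W(\theta)\triangleq\tfrac1{3L}\inf_{y\in\Theta}\{W(y)+L\|\theta-y\|\}+\tfrac13\sqrt{1+\|\theta\|^2}.$$

It lies below every $\phi_\delta$ on $\mathbb R^p$. By (3) and Lemma 1(i), $\phi-\phi_W\le2(\Lambda+3)\eta$ on $\mathcal P$. Put $t=(4\Lambda+13)\eta$ and $e_y=\phi_y-\phi_W\ge0$. For $u\in\mathcal M(y)$,

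$$D_u\phi_W(y)+e_y(y+u)+e_y(y-u)=D_u\phi_y(y)+2e_y(y)\le t.\tag{7}$$

By Lemma 2, $C\eta^{-p/2}$ cells of the form $z+\frac1{16p}\mathcal N$, with $\mathcal N=\mathcal M^t_{\phi_W}(z)$, cover $\mathcal P$. Fix one cell. Subtract from all functions an affine function supporting $\phi_W$ at $z$. This does not change which points serve which.

For $y\in\mathcal P$ in the cell, (7) and Lemma 2(a) give $\mathcal M(y)\subseteq4\mathcal N$. Thus $y+\frac18\mathcal M(y)\subseteq z+\mathcal N$, and on the former set $0\le\phi_y\le2t$ by (1) and (7). With the constant $\beta=\eta/(32pt)$, convexity gives

$$\phi_y\le\phi(y)+\eta/2\quad\text{on }y+\beta\mathcal M(y).$$

Sort the large points of the cell into $C$ classes, within each of which $\phi$ varies by at most $\eta/2$. Then $y$ serves every point of its class in $y+\beta\mathcal M(y)$.

*Step 2: reduction to slabs.* Change coordinates so that $\mathbb B\subseteq\mathcal N\subseteq\sqrt p\,\mathbb B$. For a large point $y$, (4) gives $\operatorname{vol}\mathcal M(y)/\operatorname{vol}\mathcal N\ge c/k$. Hence $\beta\mathcal M(y)\subseteq\mathbb B$ contains a centered ellipsoid whose semi-axes have product at least $c/k$. Round its two shortest semi-axes down to powers of two, $\ell\ge w$. Then $\ell\le1$ and $\ell w\ge c/k$, so there are at most $C\log^2(2k)$ pairs $(\ell,w)$.

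Divide the points with a given class and pair into $C\ell^{-p}$ groups of diameter at most $\ell/4$. Let $\mathcal H_y$ be the hyperplane through $y$ normal to the shortest axis. Then $y$ serves every point of its group within distance $w/2$ of $\mathcal H_y$.

*Step 3: covering a group.* Take a maximal $w/4$-separated subset $\mathcal Y$ of the group, so $|\mathcal Y|\le C(\ell/w)^p$. Draw an arc $y\to y'$ if $\operatorname{dist}(y',\mathcal H_y)\le w/4$. By Definition 4, a subset with no arcs between distinct points has at most $n_0=C(\ell/w)^s$ elements.

By Turán's theorem, the undirected graph on any nonempty $\mathcal Y'\subseteq\mathcal Y$ has average degree at least $|\mathcal Y'|/n_0-1$. Counting loops, some point therefore has arcs to at least $|\mathcal Y'|/(2n_0)$ points of $\mathcal Y'$. Select it, delete those points, and repeat. This exhausts $\mathcal Y$ in $Cn_0\log2k$ steps, and the selected points serve the whole group.

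Finally, $\ell^{-p}(\ell/w)^s=\ell^{2s-p}(\ell w)^{-s}\le Ck^s$. Summing over groups, pairs, classes and cells gives the required count. ∎

## V. Worst-case Example

This section shows that the factor $\sqrt K$ in Corollary 2 is not uniform over problems when $p\ge2$, and that the exponent $3/5$ in Theorem 3 cannot be lowered.

**Theorem 4.** For every $p\ge1$ and $\tau>0$ there are $c,K_0>0$ with the following property. Let $K_0\le K\le\psi^{(p+3)/4}$ and put

$$n_*\triangleq cK^{\frac{p+1}{p+3}-\tau}\psi^{p/2}.$$

There is a family of mixed-integer second-order cone programs, each with at most $K$ commutations and satisfying Assumptions 1 and 2 with $\Lambda=4$, such that:

(a) one member has $N(4\epsilon)\ge n_*$;

(b) any encoding from which a fixed evaluator, without other access to the problem, returns $4\epsilon$-suboptimal commutations uses at least $n_*$ bits for some member.

Each commutation will be cheap only near a sparse family of parallel hyperplanes. Each hyperplane will carry many points that the other hyperplanes avoid.

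### A. Hyperplanes with Private Points

Fix a totally real number field of degree $d+1$ with $d\ge\max\{2,1/\tau\}$, such as $\mathbb Q(\cos(2\pi/q))$ for a large prime $q$. Constants may now depend on this field. Let $\mathcal Z\subset\mathbb R$ be its ring of integers. For $b\in\mathcal Z$, let $\sigma b\in\mathbb R^d$ list its images under the other $d$ embeddings, and apply $\sigma$ to vectors entrywise. We use two standard facts.

- The points $(b,\sigma b)$ form a full-rank lattice. Hence there is $\rho\ge1$ such that every point of $\mathbb R^{d+1}$ is within $\rho$ of this lattice, and likewise for $\mathcal Z^{p-1}$ in $\mathbb R^{(p-1)(d+1)}$.
- A nonzero $b\in\mathcal Z$ has a nonzero integer norm, so $|b|\ge\|\sigma b\|^{-d}$.

Let $R=4\rho+d+2$, let $B$ be a positive integer, and put $k=B^{2d}$. For indices

$$i\in\{1,\dots,B\}^{(p-1)d},\quad j\in\{1,\dots,B^2\}^{d-1},\quad l\in\mathbb Z,\quad q\in\mathbb Z^{p-1},$$

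choose $a_i,v_{iq}\in\mathcal Z^{p-1}$ and $b_{ijl}\in\mathcal Z$ so that, each with error at most $\rho$,

$$\begin{aligned}
(a_i,\sigma a_i)&\approx(0,\ Ri),\\
(v_{iq},\sigma v_{iq})&\approx(Rq,\ \sigma a_i),\\
(b_{ijl},\sigma b_{ijl})&\approx(Rl,\ Rj,\ -\|\sigma a_i\|^2-R\mathbf 1^{\mathsf T}j).
\end{aligned}$$

The number of pairs $(i,j)$ is $\mu\triangleq k^{(p+1)/2-1/d}$.

For $\theta=(v,w)\in\mathbb R^{p-1}\times\mathbb R$, let $s_i(\theta)\triangleq w-2a_i^{\mathsf T}v$. The *marked points* of the triple $(i,j,l)$ are $(v_{iq},\,2a_i^{\mathsf T}v_{iq}+b_{ijl})$ for $q\in\mathbb Z^{p-1}$. They lie on the hyperplane $s_i=b_{ijl}$.

**Lemma 4.** There is $c_1\in(0,1]$, independent of $B$, such that every marked point $\theta$ of $(i,j,l)$ satisfies

$$|s_{i'}(\theta)-b_{i'j'l'}|\ge c_1/k\qquad\text{for all }(i',j',l')\ne(i,j,l).$$

*Proof.* Write $\theta=(v,w)$ and $e=s_{i'}(\theta)-b_{i'j'l'}\in\mathcal Z$. The vectors $\sigma a_i,\sigma a_{i'},\sigma v$ have norm at most $CB$, and all the $\sigma b_{ijl}$ have norm at most $CB^2$. So $\|\sigma e\|\le CB^2$, uniformly in $l,l',q$. By the norm bound, it suffices to show that $e\ne0$.

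Any relation $w=2a^{\mathsf T}v+b$ over $\mathcal Z$ implies

$$\mathbf 1^{\mathsf T}\sigma w-\|\sigma v\|^2=\big(\mathbf 1^{\mathsf T}\sigma b+\|\sigma a\|^2\big)-\|\sigma v-\sigma a\|^2.$$

For each of our hyperplanes, the bracket has modulus at most $d\rho$. If $e=0$, the identity holds for both triples, so $\|\sigma v-\sigma a_{i'}\|^2\le\rho^2+2d\rho$. Then

$$\|\sigma a_i-\sigma a_{i'}\|\le2\rho+d<R-2\rho,$$

which forces $i=i'$. Consequently $b_{ijl}=b_{ij'l'}$, and $R>2\rho$ forces $(j,l)=(j',l')$. This is a contradiction. ∎

### B. The Mixed-integer Program

*Proof of Theorem 4.* Introduce a commutation $\delta=(i,j,l_0)$ for each pair $(i,j)$ and each residue $l_0$ modulo $k$. It owns the offsets $b_{ijl}$ with $l\equiv l_0$, together with their marked points. Consecutive offsets of $\delta$ differ by between $2k$ and $Ck$. Its marked points are more than $2$ apart.

Between consecutive offsets $b<b'$ of $\delta$, define $\omega_\delta(s)\triangleq(s-b)(b'-s)$. Put

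$$Q(\theta)\triangleq(2+4\rho^2)\|\theta\|^2,\qquad V_\delta^*(\theta)\triangleq Q(\theta)+\omega_\delta(s_i(\theta)).$$

The function $s^2+\omega_\delta(s)$ is a piecewise affine interpolant of $s^2$, so it is convex. Since $\|\nabla s_i\|^2\le1+4\rho^2$, the function $V_\delta^*-\|\cdot\|^2$ is a convex quadratic plus a maximum of affine functions. On a bounded domain, minimizing $x$ subject to $x\ge V_\delta^*(\theta)$ is thus a second-order cone program of the form (P$_\theta$). Unused binary vectors are made infeasible.

Set $\epsilon=c_1/8$ and add one commutation $\delta_0$ with cost $Q+4\epsilon$. Then $Q\le V^*\le Q+4\epsilon$, which is Assumption 2.

The value $\omega_\delta(s)$ is at least $k$ times the distance from $s$ to the nearest offset of $\delta$. At a marked point, the owner therefore has cost $Q$, while by Lemma 4 every other commutation except $\delta_0$ has cost at least $Q+8\epsilon$. Only the owner is $4\epsilon$-suboptimal there.

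Restrict the problem to $[0,\ell]^p$ with $\ell\ge Ck$. The costs are $C\ell$-Lipschitz on this cube. After rescaling to $\Theta$ they are $C\ell^2$-Lipschitz, so Assumption 1 holds with $\psi=C_2\ell^2$ for a suitable constant $C_2$. We continue in the unscaled coordinates. For each $(i,j)$, at least $c\ell^{p-1}$ values of $q$, with at least $c\ell$ values of $l$ each, give marked points in the cube. The cube thus contains $n\ge c\mu\ell^p$ marked points.

For (a), take a library with $\bar V<V^*+4\epsilon$ and a marked point $\theta$. The optimal weights in (2) must use the owner $\delta$ of $\theta$. Since $V_\delta^*\ge Q$,

$$(2+4\rho^2)\sum_j\alpha_j\|\theta_j-\theta\|^2=\sum_j\alpha_jQ(\theta_j)-Q(\theta)<4\epsilon\le\tfrac12.$$

So some entry with commutation $\delta$ lies within distance $1$ of $\theta$. Different marked points need different entries, and $N(4\epsilon)\ge n$.

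For (b), choose any subset of the $n$ marked points. For each chosen point $\theta_0$, add $c_1\max\{0,1-\|\theta-\theta_0\|^2\}$ to the cost of its owner. The bumps of one owner have disjoint supports. Their sum with $\|\theta\|^2$ is therefore a maximum of quadratics, each convex because $c_1\le1$. The modified problem is again a second-order cone program, and it satisfies both assumptions if $C_2$ is large enough.

At a chosen point only $\delta_0$ is now $4\epsilon$-suboptimal. At any other marked point only the owner is. The $2^n$ problems thus need distinct encodings, one of which has at least $n$ bits.

Finally, given $K$ and $\psi$, put $\ell=\sqrt{\psi/C_2}$ and take the largest $k=B^{2d}\le c_3K^{2/(p+3)}$. For small $c_3$ there are $\mu k+1\le K$ commutations, and $K\le\psi^{(p+3)/4}$ ensures $\ell\ge Ck$. For $K\ge K_0$ we have $k\ge cK^{2/(p+3)}$. Hence $n\ge cK^{(p+1)/(p+3)-1/d}\psi^{p/2}$, as required. ∎

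## VI. Conclusion and Future Work

The memory needed by an approximate explicit MICP solution grows sublinearly in the number of commutations, with an exponent between $(p+1)/(p+3)$ and $p/(p+1)$. The exponent is $1/2$ for one parameter, and $3/5$ for two parameters with a tight convex relaxation. The lower bound applies to trees, overlapping regions and every other stored representation.

We conjecture that $\alpha_p=(p+1)/(p+3)$. For $p=2$, this amounts to removing Assumption 2 from Theorem 3. Our results also concern storage only. Evaluating (2) requires a comparison among overlapping patches, and it would be useful to know how much of the saving survives when evaluation must take time logarithmic in $\psi$, as in [1].
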